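# On the Price of a Non-Increasing Objective for Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Tsang and Chen state an $\mathcal O(1/T)$ rate for Stochastic Gradient Descent (SGD) with robust losses, assuming that the learning rate never lets the full objective increase. We determine what this assumption permits when each step uses one component gradient and an arbitrary nonnegative learning rate. Consider $\alpha$-strongly convex averages of $\beta$-smooth, possibly nonconvex components, with gradient variance at most $\sigma^2$ at the optimum and $\kappa=\beta/\alpha\ge500$. In the worst case over all numbers of components and dimensions, reducing the gap from $\Delta_0$ to $\epsilon\le\Delta_0/2$ takes $\Theta\big(\kappa^3\ln(\Delta_0/\epsilon)+\kappa\sigma^2/(\alpha\epsilon)\big)$ monotone steps. The lower bound holds even if the learning rates and the sample order are chosen with full knowledge of the problem. For $\epsilon\le\Delta_0/\kappa$, it exceeds the cost of ordinary averaged SGD by a factor of order $\kappa$. On each fixed problem, however, a problem-dependent monotone rule attains $\mathcal O(1/T^2)$, and a two-point dataset shows that this exponent is optimal for the Smooth Ramp Loss and the Reversed Gompertz Loss. Finally, we give a convex average of two smooth functions in the plane, with a starting point from which no monotone run approaches the optimal value.

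## 1 Introduction

SGD minimizes an average $G$ of many functions by following the gradient of one of them at a time. Such a step is cheap, but it may increase $G$. Han, Tsang and Chen [1] exclude this possibility in their analysis of robust losses for noisy labels. They assume local strong convexity of $G$, local smoothness of its components, and a learning rate $\eta$ that keeps $G$ non-increasing. Their Theorem 1 then states

$$G(w_T)-G(w^*)\le\frac{\mathbb E\|w_0-w^*\|^2}{(2\eta-12\eta^2\beta)\,T}.\tag{1}$$

However, monotonicity also restricts the algorithm, since it forbids some samples and shortens the steps on others. This leads to a question: if the learning rates are chosen as well as possible, how fast can SGD converge without ever going uphill?

Our high-level idea is to follow the iterate along a long, thin level set. Near its tip, every stochastic gradient is almost tangent to the boundary, so monotone steps are very short. A good rule therefore postpones descent. It bounces along the level set until it has left the tip, and only then descends. A lower bound for all rules must prevent this escape. We do so with components of negative curvature, which push every monotone run back to the tip.

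Our main contributions are as follows.

1. For strongly convex averages of smooth components with $\kappa\ge500$, we determine the worst-case complexity of monotone SGD up to an absolute constant. Monotonicity costs a factor of order $\kappa$ (Theorem 1). Under random sampling, a similar price remains for convex quadratic components and for runs with small total ascent (Theorem 3).
2. On every fixed problem of this kind, we improve $1/T$ to $1/T^2$ with a monotone rule that knows the problem (Theorem 2). On a two-point dataset with either loss of [1], there are starting points from which no monotone rule beats $1/T^2$ and exact line search does not beat $1/T$ (Theorem 4).
3. We show that no monotone rule has a vanishing error bound in terms of $\beta$, $\|w_0-w^*\|$ and $T$ alone, even for two components in the plane with $\sigma=0$. Ordinary SGD has such a bound there (Theorem 5).

## 2 Related Works

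First, our work is related to upper bounds for SGD. Analyses that track the expected one-step decrease of $G$ give a noise term of order $\kappa\sigma^2/(\alpha T)$ [3,4]. Analyses that track the distance to $w^*$ and average the iterates give $\sigma^2/(\alpha T)$ [2]. Our upper bound in Theorem 1 is the former, standard argument. Our lower bound shows that its extra factor $\kappa$ is unavoidable for runs that decrease $G$ at every step.

Second, our work is related to lower bounds. Oracle lower bounds [5] also apply to ordinary SGD, so they cannot separate it from monotone SGD. The closest results concern shuffled SGD [6,7,8]. In particular, Cha, Lee and Yun [8] allow arbitrary permutations and nonconvex components. However, these bounds assume a constant learning rate, whereas ours allow every rate to depend on the sample, the iterate and the whole problem. We use two known devices: curvature that differs on the two sides of zero [7], and noise that enters a new coordinate at each step (see, for example, [10]).

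Finally, our work is related to the choice of learning rates. Incremental gradient methods attain $\mathcal O(1/T^2)$ on fixed smooth strongly convex sums [9], but their steps can go uphill. So can the long steps that accelerate deterministic gradient descent [12], and line searches on the sampled component [11]. Our level-preserving steps resemble the reflections of Motzkin and Schoenberg [13]. To the best of our knowledge, the optimal complexity of SGD under monotonicity of the full objective has not been determined before.

## 3 A Family of Hard Objectives for Monotone SGD

In this section, we define monotone runs and present the hard objectives. We then give the convergence results and examine their robustness. All proofs are in the supplementary materials.

### 3.1 Notations and Definitions

Let $G=\frac1n\sum_{i=1}^ng_i$ on $\mathbb R^d$ have minimizer $w^*$, and write $\Delta_t=G(w_t)-G(w^*)$.

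**Definition 1 (Problem class).** The class $\mathcal F(\alpha,\beta,\sigma)$ consists of all such averages, for any $n$ and $d$, in which $G$ is $\alpha$-strongly convex, each $\nabla g_i$ is $\beta$-Lipschitz, and $\frac1n\sum_i\|\nabla g_i(w^*)\|^2\le\sigma^2$. We put $\kappa=\beta/\alpha$.

These problems satisfy the restricted strong convexity and smoothness conditions of [1] on every ball. As in [1], the components need not be convex.

**Definition 2 (Monotone run).** A *run* is a sequence
$$w_{t+1}=w_t-\eta_t\nabla g_{i_t}(w_t),\qquad \eta_t\ge0,$$
with arbitrary indices $i_t$. It is *monotone* if $G(w_{t+1})\le G(w_t)$ for all $t$. It has *sufficient decrease* if $G(w_t)-G(w_{t+1})\ge c_0\|w_{t+1}-w_t\|^2$ for all $t$ and a fixed $c_0>0$.

*Exact line search* chooses $\eta_t\ge0$ to minimize $G(w_{t+1})$. It has sufficient decrease with $c_0=\alpha/2$.

*Remark 1.* The learning rate in (1) is constant, but it must be allowed to vary. If a constant $\eta>0$ is used and every index occurs infinitely often, then $w_t\to w^*$ forces $\nabla g_i(w^*)=0$ for every $i$. For a ridge-regularized linear classifier whose loss has a negative derivative everywhere, this forces all instances to be collinear.

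### 3.2 A Family of Hard Objectives

Write $w=(u,s)\in\mathbb R\times\mathbb R^m$, with $s_+=\max(s,0)$ and $s_-=\min(s,0)$ taken coordinatewise. Let $p_j=e_j-\frac1m\mathbf 1$. For $0<a\le1/100$, $\nu\ge0$, $j\in\{1,\dots,m\}$ and $\xi\in\{-1,1\}$, define

$$G(w)=\frac a2u^2+\frac12\|s\|^2,\qquad g_{j,\xi}(w)=G(w)+(u+\nu)\langle p_j,s\rangle+\frac{3\xi}{2}\big(au^2-\|s_-\|^2\big).\tag{2}$$

The $2m$ components average to $G$.

*Remark 2.* The term with $p_j$ makes every stochastic gradient almost perpendicular to the slow coordinate $u$. The term with $\xi$ keeps the run near the $u$-axis. Components with $\xi=1$ reduce $u$, but they stop being descent directions once $\|s\|$ exceeds a constant times $au$. Components with $\xi=-1$ increase $u$, so monotonicity forces them to reduce $\|s\|$.

### 3.3 Convergence Analysis

For $0<\epsilon<\Delta_0$, let
$$\mathcal T=\kappa^3\ln\frac{\Delta_0}{\epsilon}+\frac{\kappa\sigma^2}{\alpha}\Big(\frac1\epsilon-\frac1{\Delta_0}\Big).$$

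**Theorem 1.** *Fix $\beta\ge\alpha>0$, $\sigma\ge0$ and $0<\epsilon<\Delta_0$.*

*(a) If $\kappa\ge500$, there is a problem in $\mathcal F(\alpha,\beta,\sigma)$ with $n,d=\mathcal O(\kappa^2+\sigma^2/(\alpha\epsilon))$, and a starting point with gap $\Delta_0$, such that every monotone run with $\Delta_T\le\epsilon$ has $T\ge\mathcal T/11500$.*

*(b) On every problem in $\mathcal F(\alpha,\beta,\sigma)$ with initial gap $\Delta_0$, exact line search with independent uniform indices gives $\mathbb E\Delta_T\le\epsilon$ for all $T\ge2\mathcal T$.*

Part (a) is deterministic, so it covers reshuffling, importance sampling and greedy selection. Its proof also covers averaging past iterates and restarting from such averages, as in option B of [1]. For $\epsilon\le\Delta_0/2$, the bound amounts to $\Omega(\kappa)$ full passes over the data.

For comparison, Stich [2] proves the following. Suppose that $G$ is $\alpha$-strongly convex and that unbiased stochastic gradients satisfy $\mathbb E\|v\|^2\le2L(G(w)-G(w^*))+\bar\sigma^2$. Then SGD with suitable predetermined rates and weighted averaging has expected gap
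$$\mathcal O\big(L\|w_0-w^*\|^2e^{-\alpha T/(4L)}+\bar\sigma^2/(\alpha T)\big).$$
By (6) below, we may take $L=2\beta^2/\alpha$ and $\bar\sigma^2=2\sigma^2$. Hence, for $\kappa\ge500$ and $\epsilon\le\Delta_0/\kappa$, ordinary SGD needs only $\mathcal O(\mathcal T/\kappa)$ steps.

When $\sigma>0$, the hard problem grows as $\epsilon$ decreases. The next result shows that it has to depend on $\epsilon$.

**Theorem 2.** *For every problem in $\mathcal F(\alpha,\beta,\sigma)$ and every $w_0$, there is a constant $C$ with the following property. For every index sequence made of consecutive permutations of $\{1,\dots,n\}$, some choice of learning rates gives a monotone run with $\Delta_T\le C/T^2$ for all $T\ge1$.*

The rule selects a subset of the components and takes the longest monotone steps along them. These steps leave $G$ unchanged, but they lead to a point where one line search removes a constant fraction of the gap. The rule uses full knowledge of the problem and gives many samples learning rate zero. It shows what monotonicity permits and is not meant as a practical method.

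### 3.4 Robustness Analysis

We now allow the objective to increase and require the components to be convex. Let $A_T=\sum_{t<T}\max\{G(w_{t+1})-G(w_t),0\}$ be the total ascent of a run.

**Theorem 3.** *Let $\kappa\ge4$, $\sigma\ge0$, $\Delta_0>0$ and $T\ge1$. There is a problem in $\mathcal F(\alpha,\beta,\sigma)$ with convex quadratic components, and a starting point with gap $\Delta_0$, with the following property. Draw $T$ indices uniformly, with or without replacement. With probability at least $0.99$, every run on these indices with $\Delta_T\le\Delta_0/4$ satisfies*
$$T\,(\Delta_0+A_T)\ge\frac1{128}\Big(\kappa^2\Delta_0+\frac{\kappa\sigma^2}{\alpha}\Big).$$

Thus a run with $A_T=\mathcal O(\Delta_0)$ needs $\Omega(\kappa^2+\kappa\sigma^2/(\alpha\Delta_0))$ steps. This is tight, because Theorem 1(b) holds for convex components with $\kappa^2$ in place of $\kappa^3$. Ordinary SGD needs $\mathcal O(\kappa\ln\kappa+\sigma^2/(\alpha\Delta_0))$ steps, by [2] with $L=2\beta$.

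## 4 Examples

In this section, we study two problems in the plane, each with two components. The first is an instance of the classification model of [1]. The second concerns bounds that, like (1), do not involve $\alpha$.

### 4.1 The Optimal Exponent for Robust Losses

Take the instances $x_1=(\theta,0)$ and $x_2=(0,-\theta)$ with labels $y_1=1$ and $y_2=-1$, and let
$$g_i(w)=\frac\lambda2\|w\|^2+r(y_i\langle w,x_i\rangle).$$

**Theorem 4.** *Let $r$ be twice continuously differentiable with bounded $r''$. Assume that $r'(0)<0$ and that $r''(z)\ne0$ for all small $z>0$. For every $\lambda>0$ and all small $\theta>0$, the objective is strongly convex with smooth convex components. There is a nonempty open set of starting points from each of which, for all $T\ge1$:*

*(a) every monotone run has $\Delta_T\ge c/T^2$;*

*(b) every run with sufficient decrease has $\Delta_T\ge c/T$.*

*Here $c>0$ depends only on the problem, the starting point and, in (b), on $c_0$.*

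The Smooth Ramp Loss, which is a scaled and shifted decreasing sigmoid, and the Reversed Gompertz Loss $e^{-e^{c^*z}}$ with $c^*>0$ meet these assumptions. Both have $r'<0$ and bounded $r''$, and the zeros of $r''$ are isolated by analyticity. By Theorems 2 and 1(b), both exponents are attained.

### 4.2 The Failure of Convergence

Write $w=(x,y)$, and let
$$g_1=-4x\|w\|,\qquad g_2=(\|w\|+x)^2,\qquad G=\tfrac12(g_1+g_2)=\tfrac12(\|w\|-x)^2.\tag{3}$$

**Theorem 5.** *In (3), $G$ is convex with minimum $G(0)=0$. Both component gradients are $12$-Lipschitz and vanish at $0$.*

*(a) From $w_0=(\cos\phi,\sin\phi)$ with $0<\phi\le\pi/4$, every monotone run has $G(w_t)\ge\cos^4(\phi/2)\,G(w_0)$ for all $t$.*

*(b) For every $T$, there is $\alpha\in(0,1]$ such that adding $\frac\alpha2\|w\|^2$ to both components gives a problem in $\mathcal F(\alpha,13,0)$ on which every monotone run from $w_0=(4/5,3/5)$ has $\Delta_T>1/100$.*

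*(c) On the problems and starting points in (a) and (b), SGD with independent uniform indices and $\eta=1/(13\sqrt T)$ has expected gap at most $26/\sqrt T$ at the average of $w_0,\dots,w_{T-1}$.*

For small $\phi$, no monotone run in (a) ever removes one percent of the gap. Part (b) rules out a guarantee of order $\beta\|w_0-w^*\|^2/T$ for every monotone rule. It does not contradict the literal statement of (1), which presupposes that a positive constant rate is monotone.

## 5 Conclusions

This paper studies single-sample SGD under the requirement that the full objective never increases. For ill-conditioned strongly convex averages of smooth functions, the requirement costs a factor of order $\kappa$, and exact line search is worst-case optimal up to a constant. On a fixed problem, the best exponent that can always be attained is $2$, and exact line search can miss it. Without strong convexity, every monotone run can fail.

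Theorem 4 concerns linear classifiers with robust losses. The other lower bounds use general finite sums that satisfy the convexity and smoothness hypotheses of [1], or their limit $\alpha=0$. It remains open whether the factor $\kappa$ is necessary for linear classifiers or for mini-batches, and how the best constant in Theorem 2 depends on $n$.

## Supplementary Materials

### A Proof of Theorem 1

Consider (2). Fix $\underline u>0$, take $m=\lceil100(1+\nu/\underline u)^2/a^2\rceil$, and define the convex set
$$\mathcal K=\{(u,s):\ u>0,\ \ \|s\|\le2au,\ \ s_k\le2(u+\nu)/m\text{ for all }k\}.$$

**Lemma 1.** *Every monotone step from $(u,s)\in\mathcal K$ with $u\ge\underline u$ ends at a point $(u',s')\in\mathcal K$ with*
$$u-u'\le\frac{45a^3u^3}{(u+\nu)^2}\le\frac u{1000}.$$

*Proof.* We may assume $\eta>0$. Let the step use $g_{j,\xi}$, and put $N=u+\nu$, $\mu=au$ and $\zeta=\langle p_j,s\rangle$. Then $\mu\le N/100$ and $N/\sqrt m\le\mu/10$. The stochastic gradient $v=(v_u,v_s)$ is
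$$v_u=(1+3\xi)\mu+\zeta,\qquad v_s=s_++(1-3\xi)s_-+Np_j.\tag{4}$$

Membership in $\mathcal K$ gives
$$\|s_+\|\le\frac{2N}{\sqrt m}\le\frac\mu5,\qquad N\zeta\le\frac{2N^2}m+\frac{N\|s\|}{\sqrt m}\le\frac{\mu^2}4,\qquad \zeta\le\frac\mu{400}.$$
It also gives $\|v_s\|\ge N\sqrt{1-1/m}-8\mu\ge0.9N$. The slope $q=\langle\nabla G,v\rangle$ satisfies
$$\begin{aligned}q&=(1+3\xi)\mu^2+(1-3\xi)\|s_-\|^2+\mu\zeta+\|s_+\|^2+N\zeta\\&\le(1.3+3\xi)\mu^2+(1-3\xi)\|s_-\|^2.\end{aligned}\tag{5}$$

The step changes $G$ by exactly $-\eta q+\frac{\eta^2}2(av_u^2+\|v_s\|^2)$. Monotonicity therefore requires $q>0$ and $\eta\le2q/\|v_s\|^2$. For either sign, (5) gives $q\le14.3\mu^2$, so $\eta\le36\mu^2/N^2\le1/4$.

*Case $\xi=-1$.* Here $v_u<0$, so $u'>u$. Monotonicity gives $\|s'\|\le\|s\|\le2au'$.

*Case $\xi=1$.* Here $0<q\le4.3\mu^2-2\|s_-\|^2$. Hence $\|s\|^2\le2.19\mu^2$, so $\|s\|\le1.5\mu$. Moreover,
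$$\eta\le\frac{11\mu^2}{N^2},\qquad \eta\|v_s\|\le\frac{8.6\mu^2}{0.9N}\le\frac\mu{10}.$$
Since $v_u\le4.01\mu$, we get $u-u'\le45\mu^3/N^2\le u/1000$. Therefore $\|s'\|\le1.6\mu\le2au'$.

It remains to check the coordinate bounds in both cases. Since $\eta\le1/4$ and $(p_j)_k\ge-1/m$, equation (4) gives
$$s_k'\le(1-\eta)\max(s_k,0)+\eta N/m\le(2-\eta)N/m.$$
Since $v_u\le N/2$, we have $u'+\nu\ge(1-\eta/2)N$. Thus $s_k'\le2(u'+\nu)/m$. ∎

**Part (a).** The gradient (4) is the sum of a coordinatewise $4$-Lipschitz map and an affine $1$-Lipschitz map. Set $a=5/\kappa$ and $\nu=5\sigma/\beta$, and multiply all components by $\beta/5$. This gives a problem in $\mathcal F(\alpha,\beta,\sigma)$ with the same monotone runs.

Start at $(u_0,0)\in\mathcal K$, where $u_0=\sqrt{2\Delta_0/\alpha}$, and take $\underline u=\sqrt{2\epsilon/\alpha}$. Then $m\le8\kappa^2+100\sigma^2/(\alpha\epsilon)+1$.

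Consider the decreasing function $\Phi(u)=\nu^2/(2u^2)-\ln u$. For a step as in Lemma 1 with $u'<u$,
$$\Phi(u')-\Phi(u)\le(u-u')\frac{(u+\nu)^2}{u'^3}\le46a^3.$$
Other steps do not increase $\Phi$.

If $\Delta_T\le\epsilon$, there is a first time $\tau\le T$ with $u_\tau\le\underline u$. Lemma 1 applies to all earlier steps, so
$$46a^3T\ge\Phi(\underline u)-\Phi(u_0)=\frac12\ln\frac{\Delta_0}\epsilon+\frac{\alpha\nu^2}4\Big(\frac1\epsilon-\frac1{\Delta_0}\Big).$$
Substituting $a$ and $\nu$ yields
$$T\ge\frac{\kappa^3}{11500}\ln\frac{\Delta_0}\epsilon+\frac{\kappa\sigma^2}{920\,\alpha}\Big(\frac1\epsilon-\frac1{\Delta_0}\Big)\ge\frac{\mathcal T}{11500}.$$

An average of earlier iterates lies in $\mathcal K$ and does not increase the largest value of $\Phi$ seen so far. Averaging and restarting therefore obey the same bound.

**Part (b).** Fix $w$ with gap $\Delta>0$, and let $v=\nabla g_i(w)$ for a uniform $i$. Then
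$$\mathbb E\|v\|^2\le2\sigma^2+2\beta^2\|w-w^*\|^2\le2\sigma^2+4\beta^2\Delta/\alpha.\tag{6}$$
By smoothness, exact line search decreases $G$ by at least
$$\frac{\max\{\langle\nabla G(w),v\rangle,0\}^2}{2\beta\|v\|^2},\tag{7}$$
read as zero if $v=0$. By Cauchy–Schwarz and $\|\nabla G(w)\|^2\ge2\alpha\Delta$, the expected decrease is at least
$$\frac{\|\nabla G(w)\|^4}{2\beta\,\mathbb E\|v\|^2}\ge h(\Delta):=\frac{\Delta^2}{\kappa\sigma^2/\alpha+2\kappa^3\Delta}.$$

The function $h$, with $h(0)=0$, is convex and increasing. By Jensen's inequality, $E_t=\mathbb E\Delta_t$ satisfies $E_{t+1}\le E_t-h(E_t)$. If $E_T>\epsilon$, then $\int_{E_{t+1}}^{E_t}dx/h(x)\ge1$ for each $t<T$, and so
$$T<\int_\epsilon^{\Delta_0}\frac{dx}{h(x)}\le2\mathcal T.$$

For convex components, the standard inequality $\mathbb E\|\nabla g_i(w)-\nabla g_i(w^*)\|^2\le2\beta\Delta$ improves (6) to $2\sigma^2+4\beta\Delta$. This replaces $\kappa^3$ by $\kappa^2$. ∎

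### B Proof of Theorem 2

Translate so that $w^*=0$ and $G(0)=0$, and put $b_i=\nabla g_i(0)$. In this section, $c$ and $C$ denote positive constants that depend only on the components and may change from line to line.

**Lemma 2.** *There is $\rho_0>0$ such that, from every $w_0$ with $0<\rho:=\|w_0\|\le\rho_0$, some monotone run with freely chosen indices reaches $G\le(1-c)G(w_0)$ within $C/\rho$ steps.*

*Proof.* On the sublevel set $\{G\le G(w_0)\}$, the quantities $\|w\|$, $\|\nabla G(w)\|$ and $\|\nabla g_i(w)-b_i\|$ are at most $C\rho$. Since $G(w_0)\le\beta\rho^2/2$, it suffices to decrease $G$ by $c\rho^2$.

*Step 1: choosing the components.* Let
$$a_i=\langle\nabla G(w_0),\nabla g_i(w_0)-b_i\rangle,\qquad\text{so that }|a_i|\le C\rho^2.$$
The probability vectors $\pi$ with $\sum_i\pi_ib_i=0$ form a polytope that contains the uniform vector. Hence some vertex $\pi$ satisfies
$$\sum_i\pi_ia_i\ge\|\nabla G(w_0)\|^2\ge\alpha^2\rho^2.$$
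Let $I$ be its support. Since $\pi$ is a vertex, the vectors $(b_i,1)$, $i\in I$, are linearly independent. There are finitely many vertices, so the constants below can be chosen uniformly over them.

If $b_i=0$ for some $i\in I$, independence forces $I=\{i\}$. Then $\|\nabla g_i(w_0)\|\le\beta\rho$, and one line search decreases $G$ by $c\rho^2$, by (7). We may therefore assume that $c\le\|\nabla g_i\|\le C$ on the sublevel set for all $i\in I$.

Let $V=\operatorname{span}\{b_i:i\in I\}$, with orthogonal projection $P$. For a unit vector $y\in V$, the numbers $\langle y,b_i\rangle$, $i\in I$, are not all zero and have $\pi$-average zero. By compactness, $\max_{i\in I}\langle y,b_i\rangle\ge c$. Thus, on the sublevel set,
$$q(w):=\max_{i\in I}\langle\nabla G(w),\nabla g_i(w)\rangle\ge c\|P\nabla G(w)\|-C\rho^2.\tag{8}$$

By independence, there is $\chi\in V$ with $\|\chi\|\le C\rho^2$ such that $a_i+\langle\chi,b_i\rangle$ is the same for all $i\in I$. Averaging with $\pi$ shows that
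$$a_i+\langle\chi,b_i\rangle\ge\alpha^2\rho^2\qquad(i\in I).\tag{9}$$
Let $z$ minimize $G(w)-\langle\chi,w\rangle$ over $w_0+V$, so that $P\nabla G(z)=\chi$.

*Step 2: the rule.* We will choose a small $\delta\in(0,1)$, and then $\rho_0\le\delta$ small in terms of $\delta$. The constants in Steps 2 and 3 do not depend on $\delta$.

At $w_t$, use an index attaining $q_t=q(w_t)$. If $q_t\ge\delta\rho$, perform exact line search and stop. By (7), this decreases $G$ by at least $c\delta^2\rho^2$. Otherwise, take the longest monotone step. When $q_t>0$, that step leaves $G$ unchanged, and
$$cq_t\le\eta_t\le C\rho.\tag{10}$$
The first inequality follows from smoothness and the second from the diameter of the sublevel set.

*Step 3: the rule stops quickly.* Let $S_t=\sum_{k<t}\eta_k$. The part of $w_t-z$ orthogonal to $V$ has norm at most $C\rho S_t$. In the inequality
$$\alpha\|w_t-z\|^2\le\langle\nabla G(w_t)-\nabla G(z),w_t-z\rangle,$$
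split the inner product along $V$ and $V^\perp$. This gives $\alpha\|w_t-z\|\le\|P\nabla G(w_t)-\chi\|+C\rho S_t$. With (8), we obtain
$$\|w_t-z\|\le C\big(\max(q_t,0)+\rho^2+\rho S_t\big).\tag{11}$$

Let $\tau$ be the first time at which $q_t\ge\delta\rho$ or $S_t>\delta$. If $\tau=0$, we are done. Otherwise, (11) shows that $w_0$, $z$ and all $w_t$ with $t<\tau$ lie within $C\delta\rho$ of each other. For small $\delta$, all $t<\tau$ and all $i\in I$, it follows that
$$q_t\ge\sum_j\pi_j\langle\nabla G(w_t),\nabla g_j(w_t)-b_j\rangle\ge\alpha^2\rho^2-C\delta\rho^2\ge\tfrac12\alpha^2\rho^2,\tag{12}$$
and, by (9),
$$\langle\nabla G(z),\nabla g_i(w_t)\rangle\ge\langle\chi,b_i\rangle+a_i-C\delta\rho^2\ge\tfrac12\alpha^2\rho^2.\tag{13}$$
By (10) and (12), $\tau$ is finite and $S_\tau\le\delta+C\rho\le2\delta$.

Consider
$$D(w)=G(w)-G(z)-\langle\nabla G(z),w-z\rangle,$$
which lies between $0$ and $\frac\beta2\|w-z\|^2$. Since $G$ is constant up to time $\tau$, (13) gives $D(w_{t+1})-D(w_t)\ge\frac12\alpha^2\rho^2\eta_t$ for $t<\tau$. Hence $\|w_t-z\|\ge c\rho\sqrt{S_t}$ for $t\le\tau$. We insert this in (11). Since $S_t\le\sqrt{2\delta}\sqrt{S_t}$, the term $C\rho S_t$ can be absorbed for small $\delta$, leaving
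$$\max(q_t,0)+\rho^2\ge c\rho\sqrt{S_t}\qquad(t\le\tau).\tag{14}$$

For $t<\tau$, inequalities (10), (12) and (14) give $\eta_t\ge c(\rho^2+\rho\sqrt{S_t})$. Therefore $\sqrt{S_{t+1}}\ge\sqrt{S_t}+c\rho$, and $\tau\le C/\rho$.

Finally, if $S_\tau>\delta$, then (14) gives $q_\tau\ge c\sqrt\delta\,\rho-\rho^2\ge\delta\rho$ for small $\delta$. So the rule performs its line search at time $\tau$ in either case. ∎

To prove the theorem, first use exact line search along the best index. Each step decreases the gap by at least $h(\Delta_t)$, as in Section A. After finitely many steps, the current sublevel set lies in the ball of radius $\rho_0$.

Then apply Lemma 2 repeatedly, stopping if $w^*$ is reached. A phase that starts with gap $\Delta$ takes at most $C/\sqrt\Delta$ steps, and the starting gaps decrease at least geometrically. The phases that start with gap above $\epsilon$ therefore take at most $C/\sqrt\epsilon$ steps in total. This gives $\Delta_T=\mathcal O(1/T^2)$ with freely chosen indices.

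For a prescribed sequence of permutations, perform one of these steps in each epoch and give the other samples learning rate zero. This multiplies the number of steps by $n$. ∎

### C Proof of Theorem 3

Let $a=4/\kappa$, $\nu=2\sigma/\beta$ and $m=100T^2$. On $\mathbb R\times\mathbb R^m$, take the $2m$ components
$$g_{j,\pm}=\frac\beta2\Big[\frac12(\sqrt a\,u\pm s_j)^2\pm\nu s_j\Big],$$
together with $2m$ copies of $\frac\beta4\|s\|^2$. Their average is
$$G=\frac\alpha2u^2+\frac\beta8\Big(1+\frac1m\Big)\|s\|^2,$$
and the problem belongs to $\mathcal F(\alpha,\beta,\sigma)$. Start at $(u_0,0)$ with $u_0=\sqrt{2\Delta_0/\alpha}$. By a union bound, with probability at least $1-T^2/m=0.99$ no value of $j$ is drawn twice. Assume this event.

The copies of $\frac\beta4\|s\|^2$ leave $u$ fixed and only rescale $s$. Thus $s_j=0$ when $g_{j,\pm}$ is used, and its gradient is $\frac\beta2\big(au,\pm(\sqrt a\,u+\nu)e_j\big)$.

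If $\Delta_T\le\Delta_0/4$, there is a first $\tau\le T$ with $u_\tau\le u_0/2$. For $t<\tau$, we have $0<u_t\le u_0$. Put $d_t=u_t-u_{t+1}$. A step on $g_{j,\pm}$ at such a time increases $\|s\|^2$ by
$$d_t^2\,\frac{(\sqrt a\,u_t+\nu)^2}{a^2u_t^2}\ge Md_t^2,\qquad M=\frac1a+\frac{\nu^2}{a^2u_0^2}.$$
Summing the changes of $G$ over these steps only gives $A_T\ge\frac{\beta M}8\sum_{t<\tau}d_t^2-\Delta_0$. Since $\sum_{t<\tau}d_t\ge u_0/2$, Cauchy–Schwarz yields
$$T(\Delta_0+A_T)\ge\frac{\beta Mu_0^2}{32}=\frac{\kappa^2\Delta_0}{64}+\frac{\kappa\sigma^2}{128\,\alpha}.\qquad∎$$

### D Proof of Theorem 4

Put $\ell(z)=r(\theta z)$ and $f(z)=\frac\lambda2z^2+\frac12\ell(z)$. Then $G$ is the sum of $f$ over the two coordinates. If $\theta^2\sup|r''|\le\lambda$, the components are convex and smooth, and $\lambda/2\le f''\le3\lambda/2$.

The minimizer $z^*$ of $f$ satisfies $0<z^*\le\theta|r'(0)|/\lambda$. Hence $H=\ell''(z^*)\ne0$ for small $\theta$. We have $w^*=(z^*,z^*)$ and $\ell'(z^*)=-2\lambda z^*$, so
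$$\nabla g_1(w^*)=-\nabla g_2(w^*)=\lambda z^*(-1,1)\ne0.$$

Write $w-w^*=\omega=(\omega_1,\omega_2)$ and $U=\operatorname{sign}(H)(\omega_1+\omega_2)$. Start at any point sufficiently close to $w^*$ with $U>0$. A monotone run stays within $\sqrt3\|w_0-w^*\|$ of $w^*$, so $\|\omega\|$ remains small and both component gradients remain bounded away from zero. A monotone step has length at most $(1+\sqrt3)\|\omega\|$, so $\eta\le C\|\omega\|$.

Consider a monotone step that starts with $U>0$ and strictly decreases $U$. By symmetry, suppose it uses $g_1$. By the mean value theorem,
$$U-U'=\eta(\lambda U+\tilde H\omega_1),\qquad |H|/2\le\tilde H\le\lambda.\tag{15}$$
Therefore $\omega_1\ge-CU$. By convexity, monotonicity also requires
$$0\le\langle\nabla G(w),\nabla g_1(w)\rangle\le\lambda z^*\big(f'(z^*+\omega_2)-f'(z^*+\omega_1)\big)+C\|\omega\|^2.$$
Since $f''\ge\lambda/2$, this gives $\omega_1-\omega_2\le C\|\omega\|^2$, and hence $2\omega_1\le U+C\|\omega\|^2$. Together with $|\omega_2|\le U+|\omega_1|$, we get $\|\omega\|\le CU+C\|\omega\|^2$. As $\|\omega\|$ is small, (15) shows that every such step satisfies
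$$\|\omega\|\le CU,\qquad U-U'\le C\eta U\le C'U^2\le U/2.\tag{16}$$

**Part (a).** By (16), $U_t$ stays positive and $1/U_{t+1}\le1/U_t+2C'$. Thus $U_T\ge c/T$, and $\Delta_T\ge\lambda U_T^2/8\ge c/T^2$.

**Part (b).** A step that decreases $U$ has $\Delta_{t+1}\le\Delta_t\le CU_{t+1}^2$, by (16). Any other step does not increase $\Delta/U^2$. So $\Delta_t\le CU_t^2$ for all $t$, where $C$ now also depends on $w_0$.

Fix $T$. If $U_0\le2U_T$, then $\Delta_T\ge\lambda U_0^2/32$ and we are done. Otherwise, let $k<T$ be the last time with $U_k>2U_T$. Then $U_t\le4U_T$ for $k\le t\le T$. By (16),
$$U_T\le U_k-U_T\le CU_T\sum_{t=k}^{T-1}\eta_t,$$
so the sum is at least a positive constant. Sufficient decrease gives $\sum_{t=k}^{T-1}\eta_t^2\le C\Delta_k\le CU_T^2$. Cauchy–Schwarz now yields $TU_T^2\ge c$, and so $\Delta_T\ge c/T$. ∎

### E Proof of Theorem 5

Write $\rho=\|w\|$ and $\hat w=w/\rho$. The function $\rho-x$ is convex and nonnegative, so $G$ is convex. The gradient of $x\rho$ is continuous and vanishes at $0$. Away from $0$, its Hessian is
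$$e_1\hat w^\top+\hat we_1^\top+(x/\rho)(\mathrm{Id}-\hat w\hat w^\top),$$
which has norm at most $3$. Since $g_1=-4x\rho$ and $g_2=\rho^2+2x\rho+x^2$, both gradients are $12$-Lipschitz.

**Part (a).** We show that a monotone run stays in the region $0<y\le x$ and that $y^2/\rho$ never decreases.

In this region, $\nabla g_2$ is a positive multiple of $\hat w+e_1$, which is orthogonal to $\nabla(\rho-x)=\hat w-e_1$. The line through $w$ in this direction misses the origin, so $\rho-x$ is strictly convex on it, with its minimum at $w$. Every nonzero step on $g_2$ therefore increases $G$ and is forbidden.

For a step on $g_1$, put $\tau=4\eta x/\rho\ge0$. Then
$$x'=(1+2\tau)x+\tau y^2/x,\qquad y'=(1+\tau)y,$$
so $0<y'\le x'$. Since $\rho^2\le2x^2$,
$$\rho'^2=\rho^2\big[1+4\tau+(3+\rho^2/x^2)\tau^2\big]\le\rho^2(1+\tau)^4.$$
Hence $y'^2/\rho'\ge y^2/\rho$. At every time,
$$\rho-x=\frac{y^2}{\rho+x}\ge\frac{y^2}{2\rho}\ge\frac{\sin^2\phi}2=(1-\cos\phi)\cos^2(\phi/2).$$
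Squaring proves (a). For $w_0=(4/5,3/5)$, it gives $G(w_t)\ge0.0162$.

**Part (b).** Suppose the claim fails for some $T$. Then there are $\alpha_k\to0$ and monotone runs $(w_t^k)_{t\le T}$ of the perturbed problems with final value at most $1/100$. Pass to a subsequence on which the indices agree. We show by induction on $t$ that a further subsequence converges to a monotone run $(w_t)$ of (3).

Suppose this holds up to time $t$. By the proof of (a), $w_t$ lies in the region $0<y\le x$. There, $v=\nabla g_{i_t}(w_t)$ has a nonzero second coordinate, so $G(w_t-\eta v)\to\infty$ as $\eta\to\infty$. Choose $\bar\eta>0$ with $G(w_t-\bar\eta v)>G(w_t)$. The corresponding strict inequality holds for the $k$th run when $k$ is large. Convexity then forces $\eta_t^k<\bar\eta$. A subsequence of these rates converges, and the limiting step is monotone by continuity.

The limiting run has $G(w_T)\le1/100$, which contradicts (a).

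**Part (c).** All component gradients satisfy $\|\nabla g_i(w)\|\le13\|w\|$, and convexity gives $\langle\nabla G(w),w\rangle\ge G(w)$. Thus
$$\mathbb E\|w_{t+1}\|^2\le(1+1/T)\,\mathbb E\|w_t\|^2-2\eta\,\mathbb EG(w_t).$$
Since $\|w_0\|=1$, we have $\mathbb E\|w_t\|^2\le e$ for $t\le T$. Summing gives $2\eta\sum_{t<T}\mathbb EG(w_t)\le1+e<4$. By Jensen's inequality, the averaged iterate has expected gap at most $2/(\eta T)=26/\sqrt T$. ∎
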